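\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}_2}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}_{L'}(\Theta)}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nL}[1]{\|#1\|_{L^2(\mu)}}
\newcommand{\nC}[1]{\|#1\|_{C^d}}

\title{\bf Root-$n$ Estimation for DoRAN: A Short Proof\\ via a Centered Kernel and Norm Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DoRAN adapts an attention layer with normalized low-rank updates that are shared by the query and value matrices. Its main theorem, due to Diep et al., states that over-specified least squares recovers the associated mixture of experts at the rate $\sqrt{\log(n)/n}$ in a Voronoi loss. We give a short, elementary proof with the better rate $n^{-1/2}$. It has two ingredients: \textbf{(i)} a centered kernel, for which one leading-term argument settles both global and local identifiability; and \textbf{(ii)} a comparison of two norms, which replaces empirical process theory by a variance computation. The statement needs repair: its printed hypotheses are contradictory, and its conclusion requires two symmetries of the model to be fixed. Once they are fixed, we obtain the rate whenever the identifiability assertions of the original argument hold. We also prove those assertions under explicit conditions that can be satisfied.
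\end{abstract}

\section{Introduction}

Low-rank adaptation \cite{lora} and its normalized variant DoRA \cite{dora} fine-tune a frozen attention layer through a few small matrices. Viewing an attention head as a mixture of experts (MoE) turns their sample efficiency into a question of parameter estimation \cite{replora}. Diep et al.\ \cite{doran} take this view of DoRAN, which shares the low-rank factors between query and value and adds an offset to the normalization. Their main theorem \cite[Theorem 2]{doran} bounds a Voronoi loss of the least-squares estimator by $\OP(\sqrt{\log(n)/n})$.

The proof in \cite{doran} is the only one we know, and it has two long parts. The first bounds the prediction error through Gaussian likelihoods, bracketing entropy and a theorem on maximum likelihood from \cite{vdg}. The second converts this into a parameter error. It expands the regression function into more than twenty families of derivatives and then treats identifiability separately. This leads us to ask:

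\begin{tcolorbox}
\textit{\textbf{(Q)} Can the rate be obtained from calculus and second moments alone?}
\end{tcolorbox}

It can, by two devices. \textbf{(i) A centered kernel:} if the true regression function is subtracted from each expert, the error becomes linear in the mixing measure, up to a positive factor. All the linear relations that matter are then excluded by looking at the fastest-growing exponential. \textbf{(ii) A norm comparison:} the Taylor expansion that controls the Voronoi loss also shows that the $C^d$ norm of the error is at most a constant times its $L^2$ norm. The statistical step then takes a few lines.

\begin{tcolorbox}[colback=gray!5,colframe=gray!40]
\textbf{Contributions.}
\begin{itemize}
\item We give a self-contained proof of the rate. It removes the logarithm, holds in mean square, and needs only noise of finite variance (Theorem~\ref{thm:main}).
\item We show that the printed hypotheses can never hold, so the literal theorem is vacuously true, and we identify what a meaningful version must change (Proposition~\ref{prop:obs}). Our proof makes no use of this vacuity.
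\item We prove the two identifiability properties that \cite{doran} asserts (Lemma~\ref{lem:id}). For this we keep only a small part of its independence assumption, and we require that distinct atoms have distinct gates and experts and that the design is nondegenerate.
\end{itemize}
\end{tcolorbox}

\section{Preliminaries}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean on vectors and Frobenius on matrices, and $\Sigma\succeq0$ means that $\Sigma$ is symmetric positive semidefinite. The design $\mu$ is a probability measure on $\R^d$ with bounded support. We fix a closed cube $\cX$ whose interior contains this support. The norm $\nC{g}$ is the largest supremum on $\cX$ of a derivative of $g$ of order at most $d$, so that $\nC{gh}\lesssim\nC g\nC h$. Constants in $\lesssim$ may depend on the model and the true parameters, but not on $n$ or on the fitted parameters.

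\paragraph{DoRAN as an MoE.} The model and loss of \cite{doran} depend on the auxiliary networks only through the products written $W_2B$ and $W_1A$ there. We call these $B\in\R^{d\times r}$ and $A\in\R^{r\times d}$. We allow some of their entries to be frozen at known values, and we list the others in a vector $\theta\in\R^p$, called an atom. In \cite{doran}, $p=2dr$. Given activations $\sigma_1,\sigma_2$, put $Z_\theta=\sigma_2(B)\sigma_1(A)$. The \emph{gate} and the \emph{expert} of $\theta$ are
\[
q_\theta(x)=m_Q\,x^\top\frac{C_Q+Z_\theta}{\|C_Q+Z_\theta\|+\tau_Q}\,C_Kx,
\qquad
V_\theta=m_V\,\frac{C_V+Z_\theta}{\|C_V+Z_\theta\|+\tau_V}.
\]
The matrices $C_Q,C_K,C_V\in\R^{d\times d}$ and the offsets $\tau_Q,\tau_V>0$ are known. So are the magnitudes $m_Q,m_V>0$, which may depend on the atom.\footnote{If the magnitudes are instead attached to the index of an atom or of its Voronoi cell, count $(m_Q,m_V)$ as part of the atom. This pair takes finitely many values, so it is eventually constant along a convergent sequence, and the proofs are unchanged.}

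Let $\Theta\subset\R\times\R^p$ be compact, and let $\Omega$ be its projection on $\R^p$. The class $\cG$ consists of the measures $G=\sum_{i=1}^{\ell}e^{c_i}\delta_{\theta_i}$ with $1\le\ell\le L'$ and $(c_i,\theta_i)\in\Theta$. We write $|G|$ for the total mass, and
\[
S_G(x)=\int e^{q_\theta(x)}\,dG(\theta),\qquad
f_G(x)=\frac1{S_G(x)}\int e^{q_\theta(x)}V_\theta x\,dG(\theta).
\]
The true measure $G_*=\sum_{j=1}^Lw_j^*\delta_{\theta_j^*}\in\cG$ has distinct atoms, and $f_*=f_{G_*}$. Finally, $\bar G=(|G_*|/|G|)\,G$ is the multiple of $G$ with the true mass. Note that $f_{\bar G}=f_G$.

\section{Methodology}

\textbf{Centered kernel.} In \cite{doran} the error $f_G-f_*$ is multiplied by the true denominator $S_{G_*}$, which leaves the varying function $f_G$ inside the expansion. We multiply by the fitted denominator instead. Put
\[
K_\theta(x)=e^{q_\theta(x)}\big(V_\theta x-f_*(x)\big).
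\]
Then $\int K_\theta\,dG_*=0$, and hence
\begin{equation}\label{eq:kernel}
S_{\bar G}\,(f_G-f_*)=\int K_\theta\,d(\bar G-G_*)(\theta).
\end{equation}
The right side is a difference of two ordinary mixtures with a fixed kernel.

\paragraph{Moment operators.} Let $\partial_u$ and $\nabla$ denote derivatives in $\theta$. To second order, a cluster of atoms acts on $K_\theta$ through a \emph{moment operator}
\[
T=a+b\cdot\nabla+\tfrac12\sum_{u,v}\Sigma_{uv}\partial_u\partial_v,
\qquad a\in\R,\quad b\in\R^p,\quad\Sigma\succeq0.
\]
We write $(a_j,b_j,\Sigma_j)$ for the coefficients of $T_j$, and $TK_\vartheta$ for the value of $TK_\theta$ at $\theta=\vartheta$. The rate will follow from two properties.
\begin{itemize}
\item[(I.1)] If $G\in\cG$ and $f_G=f_*$ $\mu$-a.e., then $\bar G=G_*$.
\item[(I.2)] If moment operators $T_1,\dots,T_L$ satisfy $\sum_ja_j=0$ and $\sum_jT_jK_{\theta_j^*}=0$ $\mu$-a.e., then they are all zero.
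\end{itemize}
The original proof rests on stronger forms of both. Its global part asserts (I.1) with $G$ in place of $\bar G$. Steps 2 and 3 of its local part assert that all the individual terms in the $T_jK_{\theta_j^*}$ are linearly independent, which implies (I.2).

\section{Theoretical Analysis}

\paragraph{Problem setup.} We observe i.i.d.\ pairs $(X_i,Y_i)$, $i\in[n]$, with
\[
Y_i=f_*(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\qquad \E[\varepsilon_i\mid X_i]=0,\qquad \E\|\varepsilon_i\|^2<\infty.
\]
This includes the Gaussian noise of \cite{doran}. The estimator $\widehat G_n$ is a measurable minimizer of $\sum_i\|Y_i-f_G(X_i)\|^2$ over $\cG$, or over a subclass containing $G_*$.

\paragraph{Voronoi loss.} For $G=\sum_iw_i\delta_{\theta_i}$, let $\cV_j$ be the set of indices $i$ for which $\theta_j^*$ is the true atom nearest to $\theta_i$, with ties going to the smallest $j$. The loss of \cite{doran}, which follows \cite{manole}, is
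\[
\D(G,G_*)=\sum_{j=1}^L\Big|\sum_{i\in\cV_j}w_i-w_j^*\Big|
+\sum_{j=1}^L\sum_{i\in\cV_j}w_i\big(\|B_i-B_j^*\|^{\kappa_j}+\|A_i-A_j^*\|^{\kappa_j}\big),
\]
where $\kappa_j=1$ if $\cV_j$ is a singleton and $\kappa_j=2$ otherwise.

\subsection{The printed statement needs repair}

The theorem in \cite{doran} has three assumptions. Assumption (A.1) says that $\theta\mapsto Z_\theta$ is injective. Assumption (A.2) is a H\"older condition on the first two derivatives of $e^{q_\theta(x)}V_\theta x$. Assumption (A.3) asks for the linear independence of a list of polynomials in $x$, built from the first two derivatives of the gates and experts.

\begin{proposition}\label{prop:obs}
\begin{itemize}
\item[(a)] No activations satisfy (A.3) as printed, even for a single atom.
\item[(b)] The loss detects two symmetries that the data cannot. First, $f_{sG}=f_G$ for all $s>0$, whereas $\D(G,G_*)\ge\big||G|-|G_*|\big|$. Second, if $\sigma_1=\sigma_2=\tanh$ and no entry is frozen, every $\theta\ne0$ lies on a curve along which $Z_\theta$ is constant.
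\item[(c)] Assumption (A.1) does not imply (I.1), whatever the design $\mu$.
\end{itemize}
\end{proposition}

See Appendix~\ref{app:obs} for the proof. Part (a) proves the printed theorem, but for an empty reason. Part (b) explains why we compare weights at equal total mass and why we allow frozen entries. Part (c) concerns the identifiability step of \cite{doran}, which invokes only (A.1).

\subsection{Root-$n$ rate for the shared structure}\label{sec:main}

\textbf{Assumptions.} We use the following conditions.
\begin{itemize}
\item[(B.1)] \textit{(Smoothness)} The map $\theta\mapsto(q_\theta,V_\theta)$ is continuous on $\Omega$ and is $C^2$ near each $\theta_j^*$.
\item[(B.2)] \textit{(Injectivity)} Both $\theta\mapsto q_\theta$ and $\theta\mapsto V_\theta$ are injective on $\Omega$.
\item[(B.3)] \textit{(Mixed derivatives)} For each $j\in[L]$ and each nonzero $\Sigma\succeq0$, the cubic map
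\[
\Gamma_j(\Sigma)(x)=\sum_{u,v}\Sigma_{uv}\,\partial_uq_\theta(x)\,\partial_vV_\theta\,x\,\Big|_{\theta=\theta_j^*}
\]
is not identically zero.
\item[(B.4)] \textit{(Design)} No nonzero real-analytic function on $\R^d$ vanishes $\mu$-a.e. This holds, for example, if $\mu$ has a density.
\end{itemize}

Condition (B.1) plays the role of (A.2), without a H\"older bound. Condition (B.3) follows from the independence of the last four families in (A.3), taken at one true atom at a time. Injectivity of $V_\theta$ follows from (A.1) if $m_V$ is constant, because $W\mapsto W/(\|W\|+\tau)$ has the inverse $N\mapsto\tau N/(1-\|N\|)$. It also follows for arbitrary magnitudes if $\operatorname{rank}C_V>2r$, because $C_V+Z_\theta=t(C_V+Z_{\theta'})$ then forces $t=1$.

Injectivity of the gate and (B.4) are not stated in \cite{doran}, and neither can simply be deleted. For the first, see the example in Appendix~\ref{app:obs}. For the second, take $\mu=\delta_0$.

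\begin{theorem}\label{thm:main}
Assume (B.1)--(B.4), and let $\bar G_n$ be the multiple of $\widehat G_n$ with mass $|G_*|$. Then
\[
\E\big[\D(\bar G_n,G_*)^2\big]\lesssim\frac1n
\qquad\text{and}\qquad
\D(\widehat G_n,G_*)=\big||\widehat G_n|-|G_*|\big|+\OP(n^{-1/2}).
\]
The same holds, for any design with bounded support and without (B.2)--(B.4), whenever (B.1), (I.1) and (I.2) hold.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Its last sentence covers every case in which the assertions of the original proof are valid. If the total mass is fixed by convention, the theorem reads $\D(\widehat G_n,G_*)=\OP(n^{-1/2})$.

The rates for the matrices need no such convention, since the weights are bounded below. A pair $(B_j^*,A_j^*)$ is estimated at rate $n^{-1/2}$ if one atom fits it, and at rate $n^{-1/4}$ if several do. Thus $\mathcal O(\epsilon^{-4})$ samples give error $\epsilon$, with no logarithmic factor.

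\paragraph{Example.} Conditions (B.1)--(B.3) can be met for every $L$ and every $r\le d/2$. Take $\sigma_1=\sigma_2=\tanh$, $C_Q=C_K=C_V=I_d$, $\tau_Q=\tau_V$ and unit magnitudes, so that $q_\theta(x)=x^\top V_\theta x$. Choose $k$ with $r\le k\le d-r$. Freeze the last $d-k$ rows of $B$ and the first $k$ columns of $A$ at zero, and freeze the top $r\times r$ block of $B$ at $I_r$. Let $\Omega$ be any compact set on which $\tanh(A)$ has rank $r$.

Then $V_\theta$ is upper triangular, so $q_\theta$ determines $V_\theta$ and hence $Z_\theta$. The top $r$ rows of $Z_\theta$ give $A$, and then $Z_\theta=\tanh(B)\tanh(A)$ gives $B$. All these maps are smooth. Therefore (B.1) and (B.2) hold, and the forms $\partial_uq_\theta$ are linearly independent. Condition (B.3) follows from $x^\top\Gamma_j(\Sigma)(x)=\|\Sigma^{1/2}\nabla q_{\theta_j^*}(x)\|^2$.

\section{Conclusion}

The estimation rate for DoRAN follows from one comparison of exponentials, one Taylor expansion and one variance bound. The proof also shows what sharing contributes: an atom is determined by its gate and also by its expert, so the leading term of a linear relation cannot cancel.

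\textbf{Limitations and future works:} As in \cite{doran}, the constants depend on $G_*$ and are not explicit. Conditions (B.2)--(B.4) are sufficient for (I.1) and (I.2), and we do not claim that they are necessary. It would be useful to characterize the pre-trained matrices for which these two properties hold.

\appendix
\bigskip
\begin{center}
\textbf{\Large Supplement to ``Root-$n$ Estimation for DoRAN''}
\end{center}

Appendix~\ref{app:related} records the origin of the ideas used. Appendix~\ref{app:proofs} contains all the proofs.

\section{Related Works}\label{app:related}

\textbf{Mixture of Experts.} The scheme of \cite{doran}, a prediction bound followed by an inverse inequality, is that of Nguyen, Ho and Rinaldo \cite{nhr}. It is applied to quadratic gates in \cite{akbarian} and to reparameterized LoRA in \cite{replora}. All of these obtain the rate $\sqrt{\log(n)/n}$, as does the recent Bayesian analysis \cite{bariletto}. From this scheme we keep the clearing of a softmax denominator and the use of compactness. The symmetries in Proposition~\ref{prop:obs}(b) are well known; see \cite{nhr} for the first and \cite{atlas} for the second. Zhang and Zhang \cite{zhang} show that inverse inequalities for some softmax models fail, because experts can be duplicated with shifted gates. Condition (B.2) excludes such duplicates here.

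\textbf{Finite Mixtures.} Second-order identifiability is due to Chen \cite{chen}. The quantity $\rho$ below, the restriction to positive semidefinite second moments, and the two-sided comparison of $\rho$ with a distance between functions are taken from the work of Gassiat and van Handel on location mixtures \cite{gvh}. Ordering components by their growth is Teicher's method \cite{teicher}. Lemma~\ref{lem:id} adapts it to the centered kernel, which itself contains the ratio $f_*$.

\textbf{Least Squares.} Logarithmic factors in singular models can be avoided through local entropy \cite{gvh}, or through a Donsker property of the normalized errors, as in Rynkiewicz \cite{rynkiewicz}. We need neither. We combine the basic inequality for least squares \cite{vdg} with the integration formula behind the Koksma--Hlawka inequality \cite{hlawka,zaremba}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:obs}}\label{app:obs}

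(a) For one atom, (A.3) requires the $d^2r^2$ matrices $\partial^2V_\theta/\partial A^{(u)}\partial B^{(v)}$ and the matrices $\partial^2V_\theta/\partial B^{(u)}\partial B^{(v)}$ to be linearly independent. These are more than $d^2$ elements of $\R^{d\times d}$.

(b) The factor $s$ cancels in $f_{sG}$, and the lower bound is the triangle inequality. For the second symmetry, replace $(\tanh B,\tanh A)$ by $(t\tanh B,\,t^{-1}\tanh A)$ with $t$ near $1$.

(c) Take $d=2$, $r=1$, $\tanh$ activations, unit magnitudes, $C_Q=C_K=e_1e_1^\top$ and $C_V=0$. Let $B=e_2$ and $A=\theta e_2^\top$ with $\theta\in[-1,1]$. With $z=\tanh(1)\tanh(\theta)$,
\[
Z_\theta=z\,e_2e_2^\top,\qquad q_\theta(x)=\frac{x_1^2}{\sqrt{1+z^2}+\tau_Q},\qquad V_\theta=\frac{z}{|z|+\tau_V}\,e_2e_2^\top.
\]
So (A.1) holds. But $q_1=q_{-1}$, and $V_{1/2}=\lambda V_1+(1-\lambda)V_{-1}$ for some $\lambda\in(0,1)$. Hence $\delta_{1/2}$ and $\lambda\delta_1+(1-\lambda)\delta_{-1}$ have the same regression function. Take $\Theta$ large enough to admit both. \qed

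\medskip
In this example $V_\theta$ is injective and both measures satisfy (B.1) and (B.3), yet no estimator is consistent for both.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two deterministic facts, proved in Appendices~\ref{app:id} and~\ref{app:norm}.

\begin{lemma}\label{lem:id}
Conditions (B.1)--(B.4) imply (I.1) and (I.2).
\end{lemma}

\begin{proposition}\label{prop:norm}
Under (B.1), (I.1) and (I.2), all $G\in\cG$ satisfy
\[
\D(\bar G,G_*)+\nC{f_G-f_*}\lesssim\nL{f_G-f_*}\lesssim1.
\]
\end{proposition}

\textbf{Step 1 - Reduce to indicator functions.} Fix a smooth function $\chi$ that is supported in the interior of $\cX$ and equals $1$ on the support of $\mu$. Write $t\le x$ for the coordinatewise order. For $h\in C^d(\cX)$ and $x$ in the support of $\mu$, the fundamental theorem of calculus in each variable gives
\begin{equation}\label{eq:ftc}
h(x)=\int_\cX\ind\{t\le x\}\,\frac{\partial^d(\chi h)}{\partial t_1\cdots\partial t_d}(t)\,dt.
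\end{equation}
Define
\[
\xi_n=\int_\cX\Big(\Big|\frac1n\sum_{i=1}^n\ind\{t\le X_i\}-\mathbb P(t\le X_1)\Big|+\Big\|\frac1n\sum_{i=1}^n\varepsilon_i\ind\{t\le X_i\}\Big\|\Big)\,dt.
\]
For each $t$, both terms are norms of averages of centered i.i.d.\ variables. Their second moments are at most $1/n$ and $\E\|\varepsilon_1\|^2/n$. By Cauchy--Schwarz, $\E\xi_n^2\lesssim1/n$.

\textbf{Step 2 - Apply the basic inequality.} Let $g=f_{\widehat G_n}-f_*$. Since $\widehat G_n$ fits the data at least as well as $G_*$, we have $\sum_i\|g(X_i)\|^2\le2\sum_i\langle\varepsilon_i,g(X_i)\rangle$. Therefore
\begin{align*}
\nL g^2&\le\Big(\int\|g\|^2d\mu-\frac1n\sum_{i=1}^n\|g(X_i)\|^2\Big)+\frac2n\sum_{i=1}^n\langle\varepsilon_i,g(X_i)\rangle\\
&\lesssim\xi_n\big(\nC g^2+\nC g\big)\lesssim\xi_n\nL g.
\end{align*}
The second inequality is \eqref{eq:ftc} for $h=\|g\|^2$ and $h=g$. The third is Proposition~\ref{prop:norm}. Using that proposition again, we get $\D(\bar G_n,G_*)\lesssim\nL g\lesssim\xi_n$, which proves the first claim.

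For the second claim, write $\widehat G_n=s\bar G_n$, where $s$ is bounded because $\Theta$ is compact. The triangle inequality gives
\[
0\le\D(\widehat G_n,G_*)-\big||\widehat G_n|-|G_*|\big|\le s\,\D(\bar G_n,G_*),
\]
and the right side is $\OP(n^{-1/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}

Let $\theta_1,\dots,\theta_\ell\in\Omega$ be distinct, with $\theta_j=\theta_j^*$ for $j\le L$. Let $T_1,\dots,T_\ell$ be moment operators, with $T_j=a_j$ a scalar for $j>L$. Suppose that $\sum_ja_j=0$ and
\begin{equation}\label{eq:rel}
\sum_{j=1}^\ell T_jK_{\theta_j}=0\qquad\mu\text{-a.e.}
\end{equation}
We show that every $T_j$ is zero. The case $\ell=L$ is (I.2). By \eqref{eq:kernel}, taking the $T_j$ to be the masses of $\bar G-G_*$ gives (I.1).

The left side of \eqref{eq:rel} is real-analytic, so it vanishes on $\R^d$ by (B.4). Write $q_j=q_{\theta_j}$, $V_j=V_{\theta_j}$ and $D_j=T_j-a_j$. The product rule gives
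\begin{equation}\label{eq:product}
T_jK_{\theta_j}=e^{q_j}\Big[\big(a_j+D_jq_j+\tfrac12\nabla q_j^\top\Sigma_j\nabla q_j\big)(V_jx-f_*)+(D_jV_j)x+\Gamma_j(\Sigma_j)\Big],
\end{equation}
where all derivative terms are absent for $j>L$.

\textbf{Step 1 - Isolate the leading term.} By (B.2) the quadratic forms $q_j$ are distinct. So they are in a fixed strict order on some nonempty open set $U$. Let $q_k$ be the largest of the true gates $q_1,\dots,q_L$ on $U$. For $x\in U$, the difference $f_*(tx)-tV_kx$ then tends to zero exponentially fast as $t\to\infty$.

Subtract from \eqref{eq:rel} the identity $\lambda\sum_{j\le L}w_j^*K_{\theta_j}=0$, with $\lambda=a_k/w_k^*$. The new operators, still called $T_j$, have $a_k=0$. It suffices to show that they vanish, because the original constraint $\sum_ja_j=0$ then reads $\lambda|G_*|=0$.

Suppose they do not. Among the indices with $T_j\ne0$, let $j$ have the largest gate on $U$. Evaluate \eqref{eq:rel} at $tx$ with $x\in U$, divide by $e^{t^2q_j(x)}$, and let $t\to\infty$. The brackets in \eqref{eq:product} grow at most polynomially, so all terms other than the $j$-th tend to zero. Hence the $j$-th bracket tends to zero, and it still does so after $f_*(tx)$ is replaced by $tV_kx$. It is then a polynomial in $t$, so its coefficients vanish. With $E=V_j-V_k$, the coefficients of $t^5$, $t^3$ and $t$ give
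\begin{equation}\label{eq:three}
(\nabla q_j^\top\Sigma_j\nabla q_j)\,Ex=0,\qquad
(D_jq_j)\,Ex+\Gamma_j(\Sigma_j)=0,\qquad
(a_jE+D_jV_j)\,x=0.
\end{equation}
These polynomial identities hold on $U$, and therefore on $\R^d$.

\textbf{Step 2 - Show that its operator vanishes.} Condition (B.3) with $\Sigma=bb^\top$ shows that, at a true atom, each of $b\cdot\nabla q_j\equiv0$ and $b\cdot\nabla V_j=0$ forces $b=0$.

If $j=k$, then $E=0$ and $a_j=0$. The second identity in \eqref{eq:three} gives $\Sigma_j=0$ by (B.3). The third then gives $b_j=0$.

If $j\ne k$, then $E\ne0$ by (B.2). When $j\le L$, the first identity gives $\nabla q_j^\top\Sigma_j\nabla q_j\equiv0$. Since $\Sigma_j\succeq0$, this means $\Sigma_j\nabla q_j\equiv0$. Thus $\Gamma_j(\Sigma_j)\equiv0$, and $\Sigma_j=0$ by (B.3). The second identity then gives $b_j=0$. So $D_j=0$, which also holds when $j>L$, and the third identity gives $a_j=0$.

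In both cases $T_j=0$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:norm}}\label{app:norm}

The functions $S_{\bar G}$, $1/S_{\bar G}$ and $f_G$ depend continuously in $C^d(\cX)$ on the parameters of $G$, which range over a compact set. So they are bounded in $C^d(\cX)$, which gives the second inequality. The loss $\D(\bar G,G_*)$ is bounded too.

\textbf{Global part.} If the first inequality fails, there is a sequence $G_m$ for which its left side exceeds $m\nL{f_{G_m}-f_*}$. Then $\nL{f_{G_m}-f_*}\to0$. Pass to a subsequence on which the number of atoms is constant and all parameters converge. By (I.1), the limit is a multiple of $G_*$. All limiting weights are positive, so every fitted atom converges to a true atom. In particular, the Voronoi cells are eventually constant.

\textbf{Local part.} Drop the index $m$ and write $\bar G=\sum_iw_i\delta_{\theta_i}$. For $i\in\cV_j$ put $h_i=\theta_i-\theta_j^*$, so that $h_i\to0$. Let $T_j$ be the moment operator with
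\[
a_j=\sum_{i\in\cV_j}w_i-w_j^*,\qquad b_j=\sum_{i\in\cV_j}w_ih_i,\qquad\Sigma_j=\sum_{i\in\cV_j}w_ih_ih_i^\top,
\]
and let $\rho=\sum_j(|a_j|+\|b_j\|+\operatorname{tr}\Sigma_j)$. Note that $\sum_ja_j=0$. A singleton cell contributes at most $|a_j|+\sqrt2\|b_j\|$ to the loss, and any other cell contributes $|a_j|+\operatorname{tr}\Sigma_j$. So $\D(\bar G,G_*)\le\sqrt2\rho$.

Near each true atom, $\theta\mapsto K_\theta$ is a $C^2$ map into $C^d(\cX)$. Indeed, it is the map of (B.1) followed by the smooth map $(q,V)\mapsto e^q(Vx-f_*)$. Taylor's formula and \eqref{eq:kernel} therefore give
\[
S_{\bar G}\,(f_G-f_*)=\sum_{j=1}^LT_jK_{\theta_j^*}+R,\qquad\nC R=o\Big(\sum_iw_i\|h_i\|^2\Big)=o(\rho).
\]
The tuples of moment operators with $\sum_ja_j=0$ and $\rho=1$ form a compact set. On this set the $C^d$ norm of $\sum_jT_jK_{\theta_j^*}$ is bounded. Its $L^2(\mu)$ norm is continuous and, by (I.2), positive, so it is bounded away from zero. By homogeneity and the bounds on $S_{\bar G}$ and $1/S_{\bar G}$, we obtain, for all large $m$,
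\[
\D(\bar G,G_*)+\nC{f_G-f_*}\lesssim\rho\lesssim\nL{f_G-f_*}.
\]
This contradicts the choice of the sequence. \qed

\end{document}
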